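# From Small Graphs to Large Ones: Tight Worst-Case Limits on Size Generalization at Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) trained on small graphs can fail on large ones when the two have different distributions of local structures, called $d$-patterns (Yehudai et al., 2021). We ask how much of this discrepancy can be removed by choosing the training graphs well. Consider node tasks, depth-$d$ GNNs of unrestricted width, maximum degree $N\ge3$, and $q\ge2$ possible node features. The learner knows the test distribution and may choose any distribution over graphs with at most $n$ nodes, where $n\ge6N^{d+1}$. We prove that the best ratio of test loss to training loss that can be guaranteed, in the worst case over test distributions, is

$$\Theta_N\left(\max\left\{1,\frac{(N-1)^d}{1+\log_q n}\right\}\right).$$

Thus graphs of size exponential in $d$ exhibit every $d$-pattern, but a bounded ratio requires doubly exponential size, however many graphs are used. For fixed $N,d$ and $n\gg q\to\infty$, we find the exact limit of the ratio away from explicit thresholds. It is a staircase. For graphs without features, our bounds match within a factor $O_N(d)$.

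## 1 Introduction

A GNN can be trained on small graphs, where labels are cheap, and then applied to large ones. Yehudai et al. (2021) explained why this can go wrong. A depth-$d$ GNN sees only the $d$-pattern of a node. If some set of patterns is rare in training and common at test time, then some GNN has small training loss and large test loss.

Their theorem is exact for a given pair of distributions, so a better guarantee for all GNNs must come from better training data. Their experiments suggest that such data can help: on Erdős–Rényi graphs, matching the average degree of small and large graphs greatly improves generalization. Moreover, at bounded degree every $d$-pattern occurs in a tree of size exponential in $d$. This leads to our question: **how well can the best training distribution on graphs with $n$ nodes control the loss on large graphs?**

The difficulty is that the nodes needed to support one useful pattern have patterns of their own. In a neighborhood cut out of a large graph, the center may be the only node whose pattern is preserved. One can hope to do better by joining many neighborhoods along their boundaries. We show that this saves a factor of order $\log n$ for a fixed feature set with at least two elements, and that in the worst case no construction saves more.

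Our contributions, for maximum degree $N\ge3$ and $n\ge6N^{d+1}$, are as follows. (1) With at least two features, we determine the optimal worst-case ratio of test loss to training loss, up to a factor depending only on $N$. Without features we lose a further factor of $d$. (2) We construct a single test graph and a single GNN that defeat every training distribution on graphs up to doubly exponential size. (3) For fixed degree and depth and a growing feature set, we find the exact limiting ratio between explicit thresholds.

## 2 Preliminaries

**Notation.** Fix $N\ge3$ and put $b=N-1$. Graphs are finite, simple and undirected, with maximum degree at most $N$. Each node $v$ has a feature $c_v$ from a set of size $q$. The depth is $d\ge1$. The letters $c,K$ denote positive constants that depend only on $N$ and may change between occurrences.

**Local patterns.** The $0$-pattern of $v$ is $p_0(v)=c_v$. The $t$-pattern $p_t(v)$ consists of $p_{t-1}(v)$ and the multiset of $(t-1)$-patterns of its neighbors. We let $p_{-1}$ be constant.

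A walk is *non-backtracking* if it never immediately reverses an edge. We use the standard fact that two nodes have the same $t$-pattern exactly when their rooted trees of non-backtracking walks of length at most $t$ are isomorphic, with features preserved (Angluin, 1980; Krebs and Verbitsky, 2015).

**Graph neural networks.** We use the layers of Morris et al. (2019),

$$\mathbf h_v^{(t)}=\sigma\Big(W_2^{(t)}\mathbf h_v^{(t-1)}+\sum_{u\sim v}W_1^{(t)}\mathbf h_u^{(t-1)}+\mathbf b^{(t)}\Big),$$

with ReLU activation and one-hot inputs. A depth-$d$ GNN has $d$ such layers, of any width, and a node-wise output map. Its output depends only on the $d$-pattern.

Conversely, every function of the $d$-pattern is computed by such a network (compare Thm. 4.3 of Yehudai et al.). Indeed, suppose the indicators of all $(t-1)$-patterns are linear in $\mathbf h^{(t-1)}$. Weighting them by powers of $N+1$ gives an integer preactivation $z$ that identifies the $t$-pattern. The indicator of $z=z_0$ is $\sigma(z-z_0+1)-2\sigma(z-z_0)+\sigma(z-z_0-1)$.

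**Graph distributions.** Let $\mu_G$ be the distribution of the $d$-pattern of a uniform node of $G$. For a finitely supported distribution $P$ over graphs, put $P^d=\mathbb E_{G\sim P}\,\mu_G$.

## 3 Overview

### 3.1 The problem of choosing training graphs

Let $P_1$ be the training distribution and $P_2$ the test distribution. For a node task solvable at depth $d$, the errors of a depth-$d$ GNN form a set $A$ of patterns, and every set can arise. The node-averaged 0-1 losses are $P_1^d(A)$ and $P_2^d(A)$. Accordingly, Thm. 5.2 of Yehudai et al. gives a GNN with training loss below $\epsilon$ and test loss

$$\Delta(\epsilon)=\max_{A:\,P_1^d(A)<\epsilon}P_2^d(A).$$

We allow $P_1$ to be chosen with full knowledge of $P_2$.

**Definition (transfer ratio).** Let

$$\kappa(n)=\sup_{P_2}\ \inf_{P_1}\ \max_{A:\,P_2^d(A)>0}\frac{P_2^d(A)}{P_1^d(A)},$$

where $P_1$ ranges over distributions on graphs with at most $n$ nodes, and $P_2$ has no size restriction.

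Thus $\kappa(n)\ge1$ is the best constant in a guarantee "test loss $\le\kappa\cdot$ training loss". Such a guarantee gives $\Delta(\epsilon)\le\kappa\epsilon$. There is no limit on the number of training graphs.

### 3.2 Outline of the argument

**(i) Repeated boundary patterns allow gluing.** Once $\log_q n$ is sufficiently large compared with $b^k$, the $k$-patterns on the boundaries of sampled neighborhoods repeat often enough to be matched. Only $d-k$ layers of supporting nodes are then wasted (Section 4).

**(ii) Deeper patterns can serve as identifiers.** In a graph with $n^{O(1)}$ nodes and random features, all $k$-patterns are distinct for some $k$ with $b^k=O(1+\log_q n)$. Any part of a training graph that imitates this graph must map into it in a locally injective way.

**(iii) Identifiers force wasted nodes.** We choose a test graph whose small subgraphs are nearly forests. The imitating part of a training graph is then nearly a forest too, so most of its nodes lie near its boundary (Section 5).

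**(iv) The two counts agree.** For large feature sets, they give the same leading constant (Section 6).

## 4 Small graphs can be glued to resemble large ones

For $0\le i\le2d$, write $a=\lceil i/2\rceil$ and $a'=\lfloor i/2\rfloor$. Define the **$i$-type** of a directed edge by

$$\tau_i(u,v)=\big(p_{a'-1}(u),\,p_{a-1}(v)\big),$$

and put

$$s_i=\frac{b^a+b^{a'}-2}{N-2},\qquad \kappa_i=\frac{2b^d}{b^a+b^{a'}}.$$

In an $N$-regular tree, an $i$-type depends on $s_i$ features. There are $1+b+\dots+b^{a'-1}$ on the side of $u$ and $1+b+\dots+b^{a-1}$ on the side of $v$. The numbers $\kappa_i$ decrease from $b^d$ to $1$.

**Theorem 1.** *Let $q\ge1$, $0\le i\le2d$, $t\ge0$ and $m\ge1$ be integers. If $n\ge6Nmb^{d+t}$, then*

$$\kappa(n)\le\kappa_i\left(1-\frac2{Nb^t}\right)^{-1}\left(1+2Ns_i\sqrt{\frac{(q+1)^{s_i}}m}\right).$$

The proof is in Appendix A. We sample trees from the test graph and join boundary edges of equal type. Each unmatched edge receives its own small completion. This last step makes the guarantee multiplicative for every pattern, however rare.

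## 5 "Bad" solutions exist for every training distribution

Our main result shows that this construction has the optimal order.

**Theorem 2.** *Let $q\ge2$ and $n\ge6N^{d+1}$, and put $R=b^d/(1+\log_q n)$. Then*

$$c\max\{1,R\}\le\kappa(n)\le K\max\{1,R\}.$$

*Moreover, there is an $N$-regular graph $G$ such that, in every graph with at most $n$ nodes, at most a fraction $K/R$ of the nodes have a $d$-pattern that occurs in $G$.*

The proofs for this section are in Appendix B. Since $G$ does not depend on the training distribution, neither does the bad network.

**Corollary 3.** *Let $q\ge2$, $0<\epsilon\le1/2$ and $6N^{d+1}\le n\le q^{c\epsilon b^d-1}$. For the task whose label is always zero, there is a graph $G$ with the following properties.*

1. *Some depth-$d$ node classifier has loss below $\epsilon$ on every graph with at most $n$ nodes, and is wrong on every node of $G$.*
2. *Some depth-$d$ GNN with a sum readout and one further ReLU is exactly correct on every graph whose components have at most $n$ nodes, and has arbitrarily large error on $G$.*

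*In the other direction, $\kappa(n)\le1.01$ whenever $n\ge q^{Kb^d}$.*

Part 1 gives $\Delta(\epsilon)=1$ for every training distribution on graphs with at most $n$ nodes. Part 2 gives the failure in Thm. 5.1 of Yehudai et al., for this task, without an unseen pattern: every $d$-pattern occurs in a tree with at most $3b^d\le n$ nodes. The network cannot simply be detecting the number of nodes, since it is correct on arbitrarily large disjoint unions.

Without features, missing edges can supply the identifiers.

**Theorem 4.** *Let $q=1$ and $n\ge6N^{d+1}$. Then*

$$c\,\frac{b^d}{d\log n}\le\kappa(n)\le K\max\left\{1,\frac{b^d}{\log n}\right\}.$$

*Moreover, there are a graph $G$ of girth greater than $4d$ and a set $A$ of patterns such that $\mu_G(A)\ge0.99$, while $\mu_H(A)\le Kd\log n/b^d$ for every graph $H$ with at most $n$ nodes.*

## 6 The exact ratio for large feature sets

Theorem 2 does not imply that the ratio improves steadily with $n$. For large feature sets it is asymptotically constant over long ranges.

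**Theorem 5.** *Fix $N,d$ and $1\le i\le2d$. Let $q\to\infty$ and $n/q^{s_i}\to\infty$. If $i<2d$, assume also that $n/q^{s_{i+1}}\to0$. Then*

$$\kappa(n)\to\kappa_i,\qquad \sup_{P_2}\inf_{P_1}\mathrm{TV}(P_1^d,P_2^d)\to1-\frac1{\kappa_i},$$

*where $P_1$ ranges over distributions on graphs with at most $n$ nodes.*

The proof is in Appendix C. The second limit concerns total variation distance, which Yehudai et al. use to measure pattern discrepancy in real datasets.

**Example.** Take $N=d=3$ and $n\approx q^\alpha$. The limits are:

| Range of $\alpha$ | $(1,2)$ | $(2,4)$ | $(4,6)$ | $(6,10)$ | $(10,14)$ | $(14,\infty)$ |
|---|---|---|---|---|---|---|
| Transfer ratio | $16/3$ | $4$ | $8/3$ | $2$ | $4/3$ | $1$ |
| Total variation | $13/16$ | $3/4$ | $5/8$ | $1/2$ | $1/4$ | $0$ |

Every pattern here occurs in a tree with at most 22 nodes. Nevertheless, training graphs with $q^{13}$ nodes leave a worst-case discrepancy tending to $1/4$.

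## 7 Related work

**Size generalization.** The closest negative results are those of Yehudai et al. (2021), which take the pattern discrepancy as given. We bound the discrepancy left after optimizing the training distribution. Alimohammadi et al. (2023) analyze training on sampled subgraphs through local limits. Le and Weber (2026) use compactness to obtain training sets of bounded order for bounded-degree problems. Wittig et al. (2026) study when GNNs learn algorithms that extend to larger graphs, and Tahmasebi and Weber (2026) study rates in the number of samples. Our lower bounds concern the size of each sample and hold with unlimited data.

**Small graphs with prescribed local statistics.** Alon observed that the neighborhood distribution of any bounded-degree graph can be approximated by a graph of bounded size (see Lovász, 2012). Lyons et al. (2025) proved that no such size bound is computable in general. For graphs of large girth, Fichtenberger et al. (2015) gave an explicit bound, doubly exponential in the radius. Their result is the closest predecessor of the case $i=2d$ of Theorem 1.

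For a single approximating graph, a doubly exponential lower bound follows by counting the neighborhoods it must contain. That argument does not apply to a distribution over small graphs. Theorems 2 and 4 show that doubly exponential size is necessary even then. We know of no earlier version of the logarithmic tradeoff or of Theorem 5.

**Techniques.** Matching half-edges by type is an established construction (Elek, 2010; Bordenave and Caputo, 2015). Identifying nodes from random neighborhoods is central to shotgun assembly (Mossel and Ross, 2019). The link between equal local views and covering maps goes back to Angluin (1980). Lemma 7 is a routine first-moment estimate in the random lift model of Amit and Linial (2002).

## 8 Conclusion and Discussion

Seeing every local pattern is much easier than seeing the patterns in useful proportions. At bounded degree, the first requires graphs of exponential size in the depth. In the worst case, the second requires doubly exponential size.

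The results concern worst-case test graphs and networks wide enough to memorize their patterns. They do not assert that gradient descent finds the bad solutions. Using the upper bound requires labels for synthetic graphs. Two questions remain open: the factor $d$ in Theorem 4, and the exact constants for a fixed small feature set.

## Appendix A. Proofs from Section 4

We first give a condition under which gluing preserves patterns. In a multigraph, patterns count neighbors with multiplicity.

**Lemma 6.** *Give each node $x$ of a loopless multigraph a level $\lambda(x)\ge0$ and a model $f(x)\in V(G)$ with the same feature. Whenever $\lambda(x)\ge1$, suppose the edges at $x$ correspond bijectively to those at $f(x)$, and that if $xy$ corresponds to $f(x)w$, then*

$$\lambda(y)\ge\lambda(x)-1,\qquad p_{\lambda(x)-1}(f(y))=p_{\lambda(x)-1}(w).$$

*Then $p_r(x)=p_r(f(x))$ for all $r\le\lambda(x)$.*

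*Proof.* Induct on $r$. The case $r=0$ is given. For $1\le r\le\lambda(x)$, induction gives $p_{r-1}(x)=p_{r-1}(f(x))$. For each pair of corresponding edges, it also gives $p_{r-1}(y)=p_{r-1}(f(y))=p_{r-1}(w)$. ∎

*Proof of Theorem 1.* It suffices to treat a single test graph $G$, since we can mix the resulting training distributions according to $P_2$.

**Padding.** Take $N$ copies of $G$. For each $v\in V(G)$, add $N-\deg v$ dummy nodes, each adjacent to all $N$ copies of $v$. Give the dummy nodes a new feature. The resulting graph $G'$ is $N$-regular, and a fraction $\rho\ge1/2$ of its nodes are not dummies. It has at most $Q=(q+1)^{s_i}$ different $i$-types.

**Blocks.** Put $h=d+t-a$. A radius-$h$ ball in the $N$-regular tree has

$$B_h=\frac{Nb^h-2}{N-2}\le3b^h$$

nodes and $Z=Nb^h$ outgoing half-edges. Model it on $G'$ by choosing a uniform image for the root and extending outward through uniform bijections between unused incident edges. Each node then has a uniform model, and each half-edge is modeled on a uniform directed edge. Give a node at depth $r$ the feature of its model and the level $d+t-r$. Boundary nodes have level $a$.

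A *block* has two sides. The left side is one such ball. For even $i$, the right side is another ball. For odd $i$, it consists of $b^h$ separate nodes of level $a'$, each with a uniform model and $N$ half-edges. In both cases, each side has $Z$ half-edges.

A left half-edge modeled on $(u,w)$ receives type $\tau_i(u,w)$. A right half-edge modeled on $(v,w')$ receives type $\tau_i(w',v)$.

**Gluing.** Sample $m$ independent blocks. Join as many left half-edges as possible to right half-edges of the same type. Equality of types gives the condition of Lemma 6 at both endpoints.

At each unmatched half-edge of a node $x$, attach the tree of non-backtracking walks in $G'$ that begin with its model and have length at most $\lambda(x)$. A walk of length $r$ is modeled on its endpoint and has level $\lambda(x)-r$. If $\lambda(x)=0$, discard the half-edge. Each completion adds at most $s_i$ nodes.

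Lemma 6 now applies. In particular, every node at depth at most $t$ in a sampled ball has the $d$-pattern of its model. Even if all its half-edges need completion, each side of a block has at most $3b^{d+t}$ nodes.

**Counting.** Let $\pi_\tau$ be the frequency of type $\tau$ in $G'$. In one block, the left and right counts $L_\tau,L'_\tau$ lie in $[0,Z]$ and both have mean $Z\pi_\tau$. Hence $\mathbb E(L_\tau-L'_\tau)^2\le2Z^2\pi_\tau$. By independence and Cauchy–Schwarz, the expected number of unmatched half-edges is at most

$$\sum_\tau Z\sqrt{2m\pi_\tau}\le Z\sqrt{2mQ}.$$

Let $W$ be the number of nodes in a block. Since $2Z\le NW$, the completions add at most $Ns_iW\sqrt{mQ}$ nodes in expectation.

Let $T$ count the nodes at depth at most $t$ in the balls of one block. For even $i$, we have $(W,T)=(2B_h,2B_t)$. For odd $i$, we have $(W,T)=(B_h+b^h,B_t)$. In either case,

$$\frac WT\le\kappa_i\left(1-\frac2{Nb^t}\right)^{-1}.\tag{1}$$

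Delete all nodes with the dummy feature, and call the result $H$. The new $d$-pattern of a remaining node is a function of its old one. Therefore, for every pattern $p$,

$$\mathbb E\,\#\{x\in H:p_d(x)=p\}\ge\rho mT\mu_G(p),\qquad \mathbb E|V(H)|\le\rho mW\big(1+2Ns_i\sqrt{Q/m}\big).\tag{2}$$

There are no loops, but there may be parallel edges. Replace each node $x$ by copies $(x,z)$ for $z\in\mathbb Z_N$. Order each adjacent pair $x,y$, and replace its $r$-th edge by the edges $(x,z)(y,z+r)$. This gives a simple graph, preserves patterns, and multiplies all counts by $N$. It has at most $6Nmb^{d+t}\le n$ nodes.

Let $P_1$ be the law of this graph, reweighted in proportion to its number of nodes. Then $P_1^d(p)$ is the ratio of the two expectations in (2). Together with (1), this proves the theorem. ∎

## Appendix B. Proofs from Section 5

Call a graph **$(n,\delta)$-sparse** if every set $S$ of at most $n$ nodes spans at most $(1+\delta)|S|$ edges.

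**Lemma 7.** *For $n\ge1$ and $0<\delta\le1$, there is an $N$-regular $(n,\delta)$-sparse graph with girth greater than $4d$ and at most $n\exp(K(d+1/\delta))$ nodes.*

*Proof.* By Erdős and Sachs (1963), there is an $N$-regular graph of girth greater than $4d$ with $\nu_0\le e^{Kd}$ nodes. Replace each node by $M\ge2n$ copies and each edge by an independent uniform perfect matching. This does not decrease the girth. Put $\theta=2n/M$.

If sparsity fails, some connected subgraph with $s\le n$ nodes has more than $(1+\delta)s$ edges. It consists of a spanning tree and $e$ extra edges, where

$$e-1\ge\max\{1,\delta s\}\ge(1+\delta s)/2.$$

Order the edges at each node using the base graph, and list the tree in breadth-first order. Mark each of its $Ns$ edge positions as leading to a child, as the chosen end of an extra edge, or as neither. Including the root, there are at most $\nu_0M3^{Ns}$ descriptions.

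For a fixed description, expose the tree and then the extra edges. Each extra edge ends among the $s$ nodes with conditional probability at most $s/(M-s)\le2s/M\le\theta$. The probability of failure is thus at most

$$2\nu_0\sqrt\theta\,\sum_{s\ge1}s\big(3^N\theta^{\delta/2}\big)^s.$$

This is below $1$ if $3^N\theta^{\delta/2}\le1/2$ and $\theta<1/(16\nu_0^2)$. Both conditions can be met within the stated size bound. ∎

The next lemma is the main step in all three lower bounds. Fix $2\le j\le2d$, and now write $a=\lceil j/2\rceil$, $a'=\lfloor j/2\rfloor$ and $\ell=d-a'$. Call an edge of $G$ **unique** if each of its orientations is the only directed edge of $G$ with its $j$-type.

**Lemma 8.** *Let $G$ be $(n,\delta)$-sparse, let $U\subseteq V(G)$, and let $H$ have at most $n$ nodes. Let $X$ be the set of nodes of $H$ that share a $d$-pattern with a node of $U$.*

*(a) Let $\beta\ge0$. Suppose $\ell=0$, or every node of $U$ starts at least $(1-\beta)Nb^{\ell-1}$ non-backtracking walks of length $\ell$ that use only unique edges. Then*

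$$|V(H)|\ge(1-2\beta-2\delta d)\,b^\ell|X|.$$

*(b) Suppose $G$ is $N$-regular and every edge with an endpoint within distance $d$ of $U$ is unique. Then*

$$|V(H)|\ge(1-3\delta d)\,\kappa_{j-1}|X|.$$

*Proof.* **Mapping into $G$.** Let $Y_r$ be the set of nodes of $H$ whose $r$-pattern occurs in $G$. Choose $\phi:Y_{a'}\to V(G)$ that preserves $a'$-patterns, and also preserves $a$-patterns on $Y_a$. Let $F$ be the graph on $Y_{a'}$ consisting of the edges of $H$ that $\phi$ maps to unique edges.

Since $a-1\le a'$, the map preserves the types of these edges. Also, the $a'$-pattern of a node determines the multiset of types entering it, and its $a$-pattern determines the multiset leaving it. This has two consequences.

First, $\phi$ is injective on the $F$-neighbors of each node $y$. Otherwise the type of a unique edge would enter $y$ twice, and hence would enter $\phi(y)$ twice.

Second, we have the following criterion.

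$(*)$ If $xy\in E(H)$, $x\in Y_a$, $y\in Y_{a'}$, and $\tau_j(x,y)=\tau_j(u,v)$ for a unique edge $uv$, then $xy\in F$.

Indeed, this type leaves $\phi(x)$ and enters $\phi(y)$, so $\phi(x)=u$ and $\phi(y)=v$.

**Sparsity of $F$.** For $S\subseteq Y_{a'}$, put $w(v)=|S\cap\phi^{-1}(v)|$. The edges of $F$ above any one edge of $G$ form a matching. Writing $e(\cdot)$ for the number of edges spanned, we get

$$e_F(S)\le\sum_{uv\in E(G)}\min\{w(u),w(v)\}=\sum_{r\ge1}e_G(\{w\ge r\})\le(1+\delta)|S|.\tag{3}$$

The last step holds because every set $\{w\ge r\}$ has at most $n$ nodes.

By (3) and the fractional form of Hall's theorem, each edge of $F$ can distribute weight $1/(1+\delta)$ between its endpoints so that no node receives more than $1$. This is a fractional matching in the bipartite incidence graph, and so it is a convex combination of matchings. We obtain a random assignment in which each node *owns* at most one incident edge, and each edge is unowned with probability at most $\delta$.

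**Counting walks.** If $\ell=0$, put $S=X$, and (a) is immediate. Otherwise, for each $x\in X$ choose $v\in U$ with the same $d$-pattern, and an isomorphism of their depth-$d$ trees. It carries non-backtracking walks $v_0,\dots,v_\ell$ injectively to non-backtracking walks $x_0,\dots,x_\ell$, with

$$p_{d-r}(x_r)=p_{d-r}(v_r).$$

By $(*)$, walks along unique edges are carried into $F$. Let $S$ be the set of final nodes of all the resulting walks.

Keep a walk if all its edges are owned and $x_0$ does not own the first. Then $x_1$ owns the first edge, so $x_2$ owns the second, and so on. A kept walk can therefore be recovered from its final node. At most $|S|$ walks are kept.

For each $x$, at most $b^{\ell-1}$ walks begin with an edge owned by $x$. In expectation, at most $\delta\ell Nb^{\ell-1}$ contain an unowned edge. Thus

$$|S|\ge|X|\,b^{\ell-1}(N-1-N\beta-N\delta\ell)\ge(1-2\beta-2\delta d)\,b^\ell|X|.$$

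This proves (a).

**The last layer.** In (b), take $\beta=0$, and assume $3\delta d<1$, since otherwise there is nothing to prove. If $j$ is odd, then $\kappa_{j-1}=b^\ell$ and we are done.

If $j$ is even, then $a=a'$ and $\kappa_{j-1}=(2b/N)b^\ell$. Each node of $S$ shares its $a$-pattern with a node within distance $\ell$ of $U$. It therefore has degree $N$, and all its outgoing types belong to unique edges. By $(*)$, all edges of $H$ inside $S$ lie in $F$. By (3), at least $(N-2-2\delta)|S|$ edges of $H$ leave $S$. Hence

$$|V(H)|\ge|S|+\frac{N-2-2\delta}{N}|S|\ge(1-\delta)\frac{2b}{N}|S|,$$

which proves (b). ∎

**Remark.** Suppose $G$ is regular of degree $N$ and $H$ must be a subgraph of $G$. The same walk count applies with $U=V(G)$, $F=H$ and $\ell=d$. Letting $\delta\to0$ shows that subgraph sampling has worst-case ratio at least $b^d$ for every $n$. The logarithmic gain requires synthetic graphs.

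Patterns do not record the order of neighbors. The following estimate accounts for this when we construct identifiers.

**Lemma 9.** *Let $r\ge1$ and $L=Nb^{r-1}$. Fix a subtree, containing the root, of the radius-$r$ ball in the $N$-regular tree. Give its depth-$r$ nodes independent random labels. Suppose at least $L/3$ of the labels take no value with probability greater than $\theta\le1$. Then any given isomorphism class of labeled rooted trees has probability at most $(N!\,\theta^{1/3})^L$.*

*Proof.* There are at most $L$ nodes of depth less than $r$. So there are at most $(N!)^L$ isomorphisms to the given underlying tree. Each prescribes all the labels, which has probability at most $\theta^{L/3}$. ∎

We apply this lemma in the following setting. Let $u\ne v$ be nodes of a graph of girth greater than $4d$, and let $k\le d$. Consider the radius-$k$ tree around $u$. If $\operatorname{dist}(u,v)\le2k$, exclude the branch in which a shortest path to $v$ begins. Call the remaining branches *free*. Then

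$$\text{a node at depth }z\ge1\text{ in a free branch has distance greater than }z\text{ from }v.\tag{4}$$

For $\operatorname{dist}(u,v)>2k$, this is the triangle inequality. Otherwise, a violation gives a cycle of length at most $4k$. In an $N$-regular graph, at least two thirds of the branches are free.

*Proof of the upper bounds in Theorems 2 and 4.* Take $t=0$ and $m=\lfloor n/(6Nb^d)\rfloor$ in Theorem 1. Since $n/(6N)\ge N^d$, we have $m\ge1$ and

$$m\ge\tfrac12\big(n/(6N)\big)^{1-\log b/\log N}.$$

Choose the largest $i\le2d$ with $s_i^2(q+1)^{s_i}\le m$. The value $i=0$ always qualifies. Theorem 1 gives $\kappa(n)\le3(1+2N)\kappa_i$.

If $i=2d$, then $\kappa_i=1$. Otherwise $m<(q+1)^{3s_{i+1}}$, so $1+\log_{q+1}n\le Ks_{i+1}$. It follows that

$$\kappa_i\le b\kappa_{i+1}\le\frac{2b^{d+1}}{s_{i+1}}\le\frac{Kb^d}{1+\log_{q+1}n}.$$

This gives both bounds, because $\log_qn\le2\log_{q+1}n$ for $q\ge2$. ∎

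*Proof of the lower bound in Theorem 2.* Take the graph of Lemma 7 with $\delta=1/(4d)$. It has $\nu\le ne^{Kd}\le n^K$ nodes. Give them independent uniform features.

A multiset of $b^t$ independent features takes any given value with probability at most $1/q$, by conditioning on all but one feature. This probability is also $O(b^{-t/2})$, because the number of features in a fixed set of $\lfloor q/2\rfloor$ values is binomial with parameter in $[1/3,1/2]$. Taking the geometric mean, we can fix $t=t(N)\ge1$ so that it is at most

$$\theta=q^{-1/2}(N!)^{-3}.$$

Let $r\ge1$ be least with $b^r>12\log_q\nu$, and put $k=r+t$. Then $b^{k+1}\le K(1+\log_qn)$. If $k+1>d$, then $R\le K$ and the claims are trivial. Assume $k+1\le d$.

For $u\ne v$, condition on all features except those at depth $k$ in the free branches around $u$. By (4), this fixes $p_k(v)$. Label each depth-$r$ node by the isomorphism class of its subtree down to depth $k$, including features. These labels are conditionally independent. Each label in a free branch determines a multiset of $b^t$ unexposed features. Lemma 9 gives

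$$\Pr[p_k(u)=p_k(v)]\le q^{-b^r/6}<\nu^{-2}.$$

Some choice of features therefore makes all $k$-patterns distinct. Call this graph $G$. All its edges are unique for $j=2k+2$. Apply Lemma 8(a) with $U=V(G)$ and $\beta=0$. For the set $A$ of $d$-patterns of $G$, every graph $H$ with at most $n$ nodes satisfies

$$\mu_H(A)\le2b^{k+1-d}\le K/R.$$

The same bound holds for every $P_1^d(A)$, while $\mu_G(A)=1$. ∎

*Proof of Corollary 3.* Take $G$ and $A$ as above. For small enough $c$, we have $K/R<\epsilon$, and the network computing $\mathbf 1_A(p_d(v))$ proves part 1. For part 2, use any positive multiple of

$$\sigma\Big(\sum_v\big(2\cdot\mathbf 1_A(p_d(v))-1\big)\Big).$$

The inner sum is negative on every component with at most $n$ nodes and equals $|V(G)|$ on $G$.

For the last claim, apply Theorem 1 with $i=2d$, $t=9$ and $m=(400Ns_i)^2(q+1)^{s_i}$, and note that $s_i\le2b^d$. ∎

*Proof of the lower bound in Theorem 4.* Take the graph $G_0$ of Lemma 7 with $\delta=1/(8d)$. It has $\nu\le n^K$ nodes. Form $G$ by deleting each edge independently with probability $\eta=10^{-6}/d$. This preserves sparsity and the girth bound.

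The largest point probability of a binomial variable is $O(\mathrm{variance}^{-1/2})$. We can thus choose $t\ge1$, with $b^t\le Kd$, so that the number of survivors among any $b^t/2$ or more edges takes no value with probability above $(2N!)^{-3}$. Let $r\ge1$ be least with $2^{b^r}\ge\nu/\eta$, and put $k=r+t$. Then $b^{k+1}\le Kd\log n$. As before, we may assume $k+1\le d$.

In the tree around $u$ in $G_0$, call a node *cut off* if its tree path to $u$ contains a deleted edge. Let $E_u$ be the event that at most one sixth of the depth-$(k-1)$ nodes are cut off. Their fraction is at most

$$\Lambda=\sum_{z=1}^{k-1}\frac{\#\{\text{deleted edges between depths }z-1\text{ and }z\}}{Nb^{z-1}}.$$

Since $\mathbb E\Lambda\le\eta d\le1/12$ and $\operatorname{Var}\Lambda\le\eta$, Chebyshev's inequality gives $\Pr[E_u^c]\le144\eta$.

For $v\ne u$, condition on all edges except those between depths $k-1$ and $k$ in free branches. This determines $E_u$. By (4), it also determines $p_k(v)$, which depends only on edges with an endpoint within distance $k-1$ of $v$.

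On $E_u$, at most one third of the depth-$r$ nodes have more than half of their depth-$(k-1)$ descendants cut off. Hence at least one third are free, are not cut off, and have at least $b^t/2$ unexposed edges attached to descendants that are not cut off. Apply Lemma 9 to the surviving tree, labeling its depth-$r$ nodes by their subtrees down to depth $k$. We get

$$\Pr[E_u\text{ and }p_k(u)=p_k(v)]\le2^{-b^r}\le\eta/\nu.$$

Thus $u$ shares its $k$-pattern with another node with probability at most $145\eta$. For $j=2k+2$, an edge of $G_0$ survives and is unique except with probability at most $291\eta$.

Put $\ell=d-k-1$. Let $U$ consist of the nodes for which at least $7/8$ of the length-$\ell$ non-backtracking walks in $G_0$ use only surviving unique edges. By Markov's inequality,

$$\Pr[u\notin U]\le8\cdot291\,\eta d<0.01.$$

Fix an outcome with $|U|\ge0.99\nu$, and let $A$ be the set of $d$-patterns of $U$. Then $\mu_G(A)\ge0.99$. Lemma 8(a), with $\beta=1/8$, gives

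$$\mu_H(A)\le2b^{k+1-d}\le Kd\log n/b^d$$

for every $H$ with at most $n$ nodes. ∎

## Appendix C. Proofs from Section 6

*Proof of Theorem 5.* Fix $t$ and apply Theorem 1 with $m=\lfloor n/(6Nb^{d+t})\rfloor$. By assumption, $(q+1)^{s_i}/m\to0$. Letting first $q$ and then $t$ tend to infinity gives $\limsup\kappa(n)\le\kappa_i$. Also, $P_2^d\le\kappa P_1^d$ implies $\mathrm{TV}(P_1^d,P_2^d)\le1-1/\kappa$. This proves both upper bounds and settles the case $i=2d$.

For $i<2d$, put $j=i+1$ and fix $0<\delta<1/(3d)$. Lemma 7 gives an $N$-regular $(n,\delta)$-sparse graph of girth greater than $4d$ with $O(n)$ nodes. Here implied constants may depend on $N,d,\delta$. Assign independent uniform features.

For a directed edge $e$, let $T_e$ be the set of $s_j$ nodes on which its type depends. The type determines the set of features appearing on $T_e$. If $T_e$ and $T_{e'}$ are disjoint, then

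$$\Pr[\tau_j(e)=\tau_j(e')]\le(s_j/q)^{s_j}.$$

There are $O(1)$ directed edges $e'\ne e$ for which these sets meet. Since $j\ge2$, equal types require equal features at both pairs of corresponding endpoints. At least one pair consists of distinct nodes, so each such coincidence has probability at most $1/q$.

Each edge therefore fails to be unique with probability $O(nq^{-s_j}+1/q)=o(1)$. Let $U$ be the set of nodes $v$ for which every edge with an endpoint within distance $d$ of $v$ is unique. For some choice of features, $U$ contains a fraction $1-o(1)$ of the nodes. Call this graph $G$, and let $A$ be the set of $d$-patterns of $U$. Lemma 8(b) gives

$$\mu_G(A)=1-o(1),\qquad P_1^d(A)\le\frac1{(1-3\delta d)\,\kappa_i}$$

for every distribution $P_1$ on graphs with at most $n$ nodes. Taking the ratio and the difference of these quantities, and then letting $\delta\to0$, proves both lower bounds. ∎
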